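\documentclass[10pt,journal,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}[1]{\mathrm{#1}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{A short proof of the connection between MAP estimation
of a Gaussian random field and RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function observed in noise is commonly estimated by minimizing a loss
plus a squared norm in a reproducing kernel Hilbert space (RKHS).
Aravkin, Bell, Burke and Pillonetto showed that, for general losses,
the values of this estimate on any finite set containing the data
locations form the maximum a posteriori (MAP) estimate of the
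corresponding values of a Gaussian random field.
We prove their theorem by factoring one difference of squares.
The proof uses the reproducing property once and the minimality of the
estimate once. It needs no Gaussian conditioning, representer theorem,
minimum norm interpolation or orthogonal decomposition.
The same calculation covers multiple minimizers and singular kernel
matrices.
\end{abstract}

\section{Introduction}

Let $\cH$ be a real RKHS of functions on a set $\cX$, with kernel $K$
\cite{Aronszajn}. Given measurements $y_1,\ldots,y_N$ taken at
$x_1,\ldots,x_N\in\cX$, a regularized estimate $\hat F$ is a minimizer
over $G\in\cH$ of
\begin{equation}
\label{DefineJ}
J(G)=\sum_{i=1}^N V_i[y_i-G(x_i)]+\gamma\|G\|_{\cH}^2\;,
\end{equation}
where $\gamma>0$ and the $V_i:\B{R}\to[0,\infty)$ are loss functions.
For quadratic losses, $\hat F$ is the posterior mean of a Gaussian
random field whose covariance is a multiple of $K$. This goes back to
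Kimeldorf and Wahba \cite{KW}; see \cite{Kanagawa,Guo} for recent
accounts.

For other losses one would like to call $\hat F$ a posterior mode, but
an infinite-dimensional space has no Lebesgue measure with which to
define a density. The main theorem of Aravkin, Bell, Burke and
Pillonetto \cite[Proposition 5]{ABBP} gives the claim a precise form:
on every finite set of locations containing $x_1,\ldots,x_N$, the
values of $\hat F$ maximize the joint posterior density. Their proof
treats the measured locations by the representer theorem \cite{SHS}
and the others by Gaussian conditioning. A shorter proof can be
assembled from the classical formula for the least norm of an
interpolant \cite[Part I, Section 5]{Aronszajn}; see also
\cite[Section 6.2]{RW} for this type of reduction.

Both proofs first reduce the minimization of $J$ to a span of kernel
sections. {\em This note shows that the reduction is unnecessary.}
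Any change in the sampled values of $\hat F$ can be produced by adding
kernel sections to $\hat F$. The resulting change in $J$ is $2\sigma^2$
times the change in the negative log posterior, where $\sigma$ is the
noise scale. Since $J$ cannot decrease, the posterior density cannot
increase.

The idea of testing a mode against its translates is not new. It
underlies the function space notions of MAP estimate in
\cite{Hegland,Dashti,HelinBurger}, and the identity we use is a
finite-dimensional counterpart of the Cameron--Martin formula
\cite{CM}. None of those results is needed here. Our contribution is
the resulting proof of the theorem of \cite{ABBP}, which we have not
seen elsewhere.

Section \ref{ModelSection} fixes the model and
Section \ref{EstimationSection} states the results.
Section \ref{ComparisonSection} compares the argument with the earlier
ones, and Section \ref{ConclusionSection} concludes.
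Complete proofs are in Section \ref{AppendixSection}.

\section{Statistical Model}
\label{ModelSection}

We work with the prior and the likelihood of \cite{ABBP}.

\begin{assumption}
\label{PriorAssumption}
The unknown function $F$ is a zero-mean Gaussian random field on $\cX$,
and $\R{cov}[F(x),F(x')]=\lambda K(x,x')$ for a constant $\lambda>0$.
\end{assumption}

\begin{assumption}
\label{NoiseAssumption}
For a constant $\sigma>0$, and up to a factor that does not depend on
$F$, the likelihood is
\[
\B{p}(y|F)\propto
\exp\left(-\frac{1}{2\sigma^2}\sum_{i=1}^N V_i[y_i-F(x_i)]\right).
\]
\end{assumption}

The losses need not be convex or continuous. Throughout,
$\gamma=\sigma^2/\lambda$.

Fix any $M\ge0$ further locations $x_{N+1},\ldots,x_{N+M}$ and put
$n=N+M$. The {\it sample vector} of a function $G$ is
\[
SG=[G(x_1),\ldots,G(x_n)]^\R{T}\;.
\]
Let $K_j=K(x_j,\cdot)\in\cH$, and let $Q$ be the symmetric $n\times n$
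matrix with entries $K(x_i,x_j)$. For $c\in\B{R}^n$, the function
$\sum_j c_jK_j$ has sample vector $Qc$. The reproducing property
$\langle K_j,G\rangle_{\cH}=G(x_j)$, which is part of the definition
of $\cH$, reads
\begin{equation}
\label{Reproducing}
\Big\langle \sum_{j=1}^n c_jK_j\,,\,G\Big\rangle_{\cH}
=c^\R{T}SG\;,\qquad G\in\cH\;.
\end{equation}

\section{Estimation in reproducing kernel Hilbert spaces}
\label{EstimationSection}

\subsection{General losses: MAP estimate}

Suppose first that $Q$ is invertible. This is the setting of
\cite{ABBP}, and it is exactly the condition for $f=SF$ to have a
density on $\B{R}^n$. That density is proportional to
$\exp[-f^\R{T}Q^{-1}f/(2\lambda)]$. Hence
$\B{p}(y|f)\B{p}(f)\propto\exp[-\Phi(f)/(2\sigma^2)]$, where
\begin{equation}
\label{DefinePhi}
\Phi(f)=\sum_{i=1}^N V_i(y_i-f_i)+\gamma f^\R{T}Q^{-1}f\;.
\end{equation}
A MAP estimate of $f$ is a maximizer of $\B{p}(y|f)\B{p}(f)$, that is,
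a minimizer of $\Phi$. The next statement is
\cite[Proposition 5]{ABBP}, worded so as to allow several minimizers.

\begin{proposition}
\label{MapProposition}
Let Assumptions \ref{PriorAssumption} and \ref{NoiseAssumption} hold,
let $Q$ be invertible, and let $\hat F$ minimize \eqref{DefineJ}.
Then $S\hat F$ is a MAP estimate of $f$, and every MAP estimate is the
sample vector of a minimizer of \eqref{DefineJ}.
In particular, if $\hat F$ is the only minimizer, then
\[
\arg\max_f\B{p}(y|f)\B{p}(f)
=[\hat F(x_1),\ldots,\hat F(x_{N+M})]^\R{T}\;.
\]
\end{proposition}

\subsection{Singular kernel matrices: MAP estimate}

The matrix $Q$ is singular if a location is repeated, and it may be
singular if $K$ is only semidefinite. Diagonalizing $Q$ shows that $f$
then lies in the range of $Q$ almost surely. With respect to Lebesgue
measure on that subspace, its density is proportional to
$\exp[-f^\R{T}Q^{+}f/(2\lambda)]$, where $Q^+$ is the Moore--Penrose
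inverse. The MAP estimates are therefore the minimizers of $\Phi$ over
the range of $Q$, with $Q^+$ in place of $Q^{-1}$ in \eqref{DefinePhi}.
This is the usual convention; see e.g. \cite{Ravela} for Gaussian noise.

\begin{proposition}
\label{SingularProposition}
Let Assumptions \ref{PriorAssumption} and \ref{NoiseAssumption} hold,
with $Q$ of any rank. Then the MAP estimates of $f$ are exactly the
sample vectors of the minimizers of \eqref{DefineJ}. In particular,
if either problem has a solution, so does the other.
\end{proposition}

\begin{remark}
The classical quadratic case follows without solving for $\hat F$.
If $V_i(r)=r^2$, then $\Phi$ is a strictly convex quadratic on the
range of $Q$. The posterior of $f$ is thus Gaussian, and its only mode
is its mean. Taking $M=1$ and $x_{N+1}=x$ gives
$\B{E}[F(x)|y]=\hat F(x)$ for every $x\in\cX$.
\end{remark}

\section{Comparison with earlier proofs}
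\label{ComparisonSection}

The proof in \cite{ABBP} splits $f$ into a measured block $g$ and an
unmeasured block $h$. One lemma uses the conditional covariance formula
to show that $\max_h\B{p}(h|g)$ does not depend on $g$. A second lemma
separates the maximizations over $g$ and $h$. The representer theorem
then identifies the optimal $g$, and the conditional mean formula
identifies the optimal $h$. None of these steps occurs in
Appendix \ref{MapProof}.

The shortest earlier route that we know rests on the formula
\begin{equation}
\label{MinimumNorm}
\min\{\|G\|_{\cH}^2 : SG=f\}=f^\R{T}Q^{-1}f\;,
\end{equation}
or, what amounts to the same, on the representer theorem applied at
all $n$ locations. Written out from the definitions, it has five steps:
\begin{enumerate}
\item Construct the interpolant $I_f=\sum_j(Q^{-1}f)_jK_j$.
\item Compute its norm, to obtain $J(I_f)=\Phi(f)$.
\item Show that $G-I_{SG}$ is orthogonal to $I_{SG}$.
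\item Apply the Pythagorean theorem and discard a nonnegative term,
to obtain $\Phi(SG)\le J(G)$.
\item Conclude that $\Phi(S\hat F)\le J(\hat F)\le J(I_f)=\Phi(f)$.
\end{enumerate}
Our proof interpolates the difference $f-S\hat F$ and adds the result
to $\hat F$. Steps 2--4 are then replaced by one difference of squares.
No norm is evaluated or bounded, and the only inequality is the one
that defines $\hat F$. The five-step proof is already short, so the
saving in lines is modest. What is removed is its one substantive
ingredient, the extremal property \eqref{MinimumNorm}.

The following example shows that this ingredient is not used
implicitly. It adds one coordinate to the scalar problem of
\cite[Example 6]{ABBP}.

\begin{example}
Let $\cX=\{1,2\}$, let $K$ be the identity matrix, and take $N=1$,
$M=0$, $x_1=y_1=\gamma=1$ and $V_1(r)=|r|$. Then
\[
J(G)=|1-G(1)|+G(1)^2+G(2)^2\;.
\]
The function $U$ with $U(1)=1/2$ and $U(2)=1$ minimizes $J$ on the
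line $U+\B{R}K_1$. Appendix \ref{MapProof} compares a function only
with its translates by kernel sections, so it applies with $U$ in
place of $\hat F$ and shows that $SU=1/2$ is a MAP estimate.
Yet $U$ is not a multiple of $K_1$, it is not a minimum norm
interpolant, and $J(U)=7/4$ differs from $\Phi(SU)=3/4$.
\end{example}

\section{Conclusion}
\label{ConclusionSection}

The regularized objective and the scaled negative log posterior of the
samples have equal increments along the kernel sections at the sampled
locations. Those directions reach every possible sample vector. These
two facts give the MAP interpretation of \cite{ABBP} for every loss,
with no information about the form of the minimizer.

\section{Appendix}
\label{AppendixSection}

\subsection{Proof of Proposition \ref{MapProposition}}
\label{MapProof}

Put $\hat f=S\hat F$. Given $f\in\B{R}^n$, define
\[
c=Q^{-1}(f-\hat f)\;,\qquad G=\hat F+\sum_{j=1}^n c_jK_j\;,
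\]
so that $SG=\hat f+Qc=f$. By \eqref{Reproducing} and the symmetry of
$Q^{-1}$,
\begin{align}
\|G\|_{\cH}^2-\|\hat F\|_{\cH}^2
&=\langle G-\hat F,\,G+\hat F\rangle_{\cH}
=c^\R{T}(f+\hat f)\nonumber\\
&=f^\R{T}Q^{-1}f-\hat f^\R{T}Q^{-1}\hat f\;.
\label{Squares}
\end{align}
The loss terms in $J$ and $\Phi$ are the same function of the sample
vector, so
\begin{equation}
\label{Increment}
\Phi(f)-\Phi(\hat f)=J(G)-J(\hat F)\ge0\;.
\end{equation}
Thus $\hat f$ is a MAP estimate. If $f$ is one too, then equality holds
in \eqref{Increment}, so $f$ is the sample vector of the minimizer $G$.
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{SingularProposition}}

If $Qa=0$, then \eqref{Reproducing} gives
$\|\sum_j a_jK_j\|_{\cH}^2=a^\R{T}Qa=0$, and hence $a^\R{T}SU=0$ for
every $U\in\cH$. Since $Q$ is symmetric, every sample vector $SU$
therefore lies in the range of $Q$.

Let $U\in\cH$, let $u=SU$, and let $f$ be in the range of $Q$. Put
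$c=Q^+(f-u)$ and $G=U+\sum_jc_jK_j$. Then $Qc=f-u$, so $SG=f$.
Because $Q^+$ is symmetric, the calculation \eqref{Squares} gives
\begin{equation}
\label{GeneralSquares}
\|G\|_{\cH}^2-\|U\|_{\cH}^2=f^\R{T}Q^+f-u^\R{T}Q^+u\;.
\end{equation}
If $J$ has a minimizer $\hat F$, the choice $U=\hat F$ yields
\eqref{Increment}, and the claim follows as before.

It remains to show that $J$ has a minimizer whenever $\Phi$ has one,
say $f^*$. Taking $U=0$ and $f=f^*$ in \eqref{GeneralSquares} gives a
function $G^*$ with $J(G^*)=\Phi(f^*)$. Taking $f=0$ and any $U$ gives
$u^\R{T}Q^+u\le\|U\|_{\cH}^2$. (These two special cases recover
\eqref{MinimumNorm}, which is needed only for this additional
existence statement.) Hence
\[
J(G^*)=\Phi(f^*)\le\Phi(SU)\le J(U)
\]
for every $U\in\cH$.
\hfill$\blacksquare$

\begin{thebibliography}{12}

\bibitem{Aronszajn}
N.~Aronszajn, ``Theory of reproducing kernels,''
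\emph{Trans. Amer. Math. Soc.}, vol.~68, pp. 337--404, 1950.

\bibitem{KW}
G.~S. Kimeldorf and G.~Wahba, ``A correspondence between Bayesian
estimation on stochastic processes and smoothing by splines,''
\emph{Ann. Math. Statist.}, vol.~41, no.~2, pp. 495--502, 1970.

\bibitem{Kanagawa}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K. Sriperumbudur,
``Gaussian processes and reproducing kernel Hilbert spaces: Connections
and equivalences,'' arXiv:2506.17366, 2025.

\bibitem{Guo}
M.~Guo, ``Sanity in Gaussianity: Theoretical minimum for Gaussian
process modeling,'' arXiv:2612.14140, 2026.

\bibitem{ABBP}
A.~Y. Aravkin, B.~M. Bell, J.~V. Burke, and G.~Pillonetto, ``The
connection between Bayesian estimation of a Gaussian random field and
RKHS,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~26, no.~7,
2015. Statement numbers refer to arXiv:1301.5288.

\bibitem{SHS}
B.~Sch\"olkopf, R.~Herbrich, and A.~J. Smola, ``A generalized
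representer theorem,'' in \emph{Computational Learning Theory (COLT)},
2001, pp. 416--426.

\bibitem{RW}
C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for
Machine Learning}. MIT Press, 2006.

\bibitem{Hegland}
M.~Hegland, ``Approximate maximum a posteriori with Gaussian process
priors,'' \emph{Constructive Approximation}, vol.~26, no.~2, 2007.

\bibitem{Dashti}
M.~Dashti, K.~J.~H. Law, A.~M. Stuart, and J.~Voss, ``MAP estimators
and their consistency in Bayesian nonparametric inverse problems,''
\emph{Inverse Problems}, vol.~29, 2013, arXiv:1303.4795.

\bibitem{HelinBurger}
T.~Helin and M.~Burger, ``Maximum a posteriori probability estimates in
infinite-dimensional Bayesian inverse problems,''
\emph{Inverse Problems}, vol.~31, 2015, arXiv:1412.5816.

\bibitem{CM}
R.~H. Cameron and W.~T. Martin, ``Transformations of Wiener integrals
under translations,'' \emph{Ann. of Math.}, vol.~45, pp. 386--396, 1944.

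\bibitem{Ravela}
S.~Ravela, J.~D. Kim, K.~Gee, X.~Yan, S.~Mercier, L.~Albarghouty, and
A.~Saha, ``Ensemble-conditional Gaussian processes (Ens-CGP):
Representation, geometry, and inference,'' arXiv:2602.13871, 2026.

\end{thebibliography}
\end{document}
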